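# Beyond $2c$: Tight Guarantees for Expansion Moves on Higher Order Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal $\alpha$-expansion move of a higher order energy can be computed efficiently when the move energy is submodular. We ask what this same condition says about the labelling at which the algorithm stops. For $k$ labels and cliques of size at most $n$, we prove that every local minimum is within a factor $\kappa\min\{n,(k-1)^2\}$ of the optimum. Here $\kappa$ measures how much a potential can grow when labels are renamed or merged. It equals one for the $\mathcal P^n$ Potts model and for every potential in the class that treats all labels alike. Both terms of the bound are attained, and for $k\ge3$ a dependence on $\kappa$ is necessary. If the potentials are symmetric in both labels and variables, the exact factor is $\min\{n,k-1\}$.

We also show that the quadratic loss can be avoided. A single submodular minimization achieves the factor $\kappa(k-1)$ on the whole class. For $\kappa=1$ this is optimal under the Unique Games Conjecture.

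## I. INTRODUCTION

Boykov *et al.* [1] proved two facts about $\alpha$-expansion for metric pairwise potentials. Each optimal move can be found by solving an st-mincut problem. Further, any labelling which no move improves is within a factor $2c$ of the optimum, where $c$ is the ratio of the largest to the smallest non-zero distance.

Kohli *et al.* [9] extended the first fact to larger cliques. They required all expansion move energies of a potential to be submodular, and showed that the $\mathcal P^n$ Potts model meets this requirement. We call such potentials *expandable*. Later examples include the robust $\mathcal P^n$ model [10] and the learned sum-of-submodular potentials of Fix *et al.* [5]. In this paper we extend the second fact to all non-negative expandable potentials.

**Earlier guarantees:** The general higher order bounds known to us have the form $\lambda n$ or $\lambda\min\{n,k\}$. They are due to Gould *et al.* [7] and, for a primal-dual method, Fix *et al.* [6]; see also [3]. The number $\lambda$ compares the largest value of a potential with its smallest non-zero value, or with its smallest value on a non-constant labelling. It is large whenever a potential distinguishes a slightly inconsistent clique from a badly inconsistent one. These bounds therefore give no guarantee in terms of $k$ alone, even when all labels are treated alike.

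More is known for special families. Mirzakhani and Vondrák [11] showed that the $\mathcal P^k$ Potts model with $k$ labels and lists of permitted labels has a $(k-1)$-approximation, and that this is optimal under the Unique Games Conjecture. Chekuri and Ene [2] studied energies in which every label class pays a common submodular separation cost and its own monotone submodular assignment cost. For $N$ variables they obtained the factor $O(\log N)$ when the separation cost is symmetric. Ene and Vondrák [4] obtained $O(k\log N)$ in general.

**Our results:** We replace $\lambda$ by a ratio $\kappa$ which compares a labelling only with its own relabellings. The following table lists our factors. Arbitrary non-negative unary terms are allowed in each row.

| Expandable potentials | Local minima of $\alpha$-expansion | One submodular minimization |
|---|---|---|
| All | $\kappa\min\{n,(k-1)^2\}$ | $\kappa(k-1)$ |
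| Symmetric in the labels | $\min\{n,(k-1)^2\}$ | $k-1$ |
| Symmetric in labels and variables | $\min\{n,k-1\}$ | $k-1$ |

For pairwise metrics the first row recovers the bound $2c$. The factor $(k-1)^2$ is attained by an energy whose moves are all st-mincut problems. Thus, for label-symmetric potentials on large cliques, the worst case of $\alpha$-expansion is exactly the square of the best factor achievable in polynomial time under the Unique Games Conjecture.

**Organization of the Paper:** Section II gives the definitions, and section III reduces the analysis of local minima to a single clique. Section IV proves the guarantees and the matching lower bounds. Section V gives the algorithm with factor $\kappa(k-1)$. Section VI shows that submodular swap moves imply no comparable guarantee, and section VII lists the remaining questions. The lemmas are proved in the Appendix.

## II. PRELIMINARIES

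Let $\mathcal V$ be a finite set of variables and $\mathcal L=\{1,\dots,k\}$ a set of $k\ge2$ labels. We consider energies

$$E(\mathbf x)=\sum_{c\in\mathcal C}\psi_c(\mathbf x_c),\qquad \mathbf x\in\mathcal L^{\mathcal V},\tag{1}$$

where each clique $c$ has at most $n$ variables. All potentials are finite and non-negative. Unary terms are potentials on cliques of size one. The minimum energy is denoted by $E^*$.

We write $\bar a$ for the constant labelling with label $a$. The labelling $\mathbf x[S\to\alpha]$ is obtained from $\mathbf x$ by giving label $\alpha$ to every variable in $S$. The label classes of $\mathbf x$ are $X_a=\{i:x_i=a\}$, and those of $\mathbf y$ and $\mathbf z$ are $Y_a$ and $Z_a$. When discussing one potential we drop the subscript $c$, and all labellings and sets refer to its clique.

### A. Expandable Potentials

A set function $g$ is *submodular* if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T$.

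*Expandability:* A potential $\psi$ is expandable if $S\mapsto\psi(\mathbf x[S\to\alpha])$ is submodular for every $\mathbf x$ and $\alpha$.

This is condition (27) of [9]. It holds for unary terms, pairwise metrics and the $\mathcal P^n$ Potts model. It also holds for

$$\psi(\mathbf x)=\sum_{a\in\mathcal L}f(X_a)+\text{constant}\tag{2}$$

whenever $f$ is submodular, since $f(X_\alpha\cup S)$ and $f(X_a\setminus S)$ are submodular in $S$ [5, Theorem 4.4].

Given a set $A\subseteq c$, we write a labelling as $(\mathbf u,\mathbf v)$, where $\mathbf u$ labels $A$ and $\mathbf v$ labels $c\setminus A$. A single label in either position denotes a constant labelling of that part. Suppose that $\mathbf u'=\mathbf u[S\to\alpha]$ for some $S\subseteq A$. Submodularity for the disjoint sets $S$ and $c\setminus A$ gives

$$\psi(\mathbf u,\mathbf v)-\psi(\mathbf u',\mathbf v)\le\psi(\mathbf u,\alpha)-\psi(\mathbf u',\alpha).\tag{3}$$

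For $S=A$ this becomes

$$\psi(\mathbf u,\mathbf v)-\psi(\alpha,\mathbf v)\le\psi(\mathbf u,\alpha)-\psi(\alpha,\alpha).\tag{4}$$

### B. The Relabelling Ratio

For any map $\sigma:\mathcal L\to\mathcal L$, let $\sigma\mathbf y$ be the labelling with entries $\sigma(y_i)$. Such a map may rename or merge the classes of $\mathbf y$, but never splits one.

*Relabelling ratio:* The ratio $\kappa(\psi)$ is the least $\kappa\ge1$ such that

$$\psi(\sigma\mathbf y)\le\kappa\,\psi(\mathbf y)\quad\text{for every map }\sigma\text{ and every non-constant }\mathbf y.\tag{5}$$

It is infinite if no such number exists.

Unary terms have ratio one. So does the $\mathcal P^n$ Potts model, which takes its maximum value on every non-constant labelling. For a pairwise metric, $\kappa$ is the constant of [1]. For any potential that is positive on non-constant labellings, $\kappa\le\lambda$.

### C. Symmetric Potentials

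A potential is *label-symmetric* if it is invariant under permutations of $\mathcal L$. It is *fully symmetric* if it is also invariant under permutations of its variables.

*Lemma 1:* If $\psi$ is expandable and label-symmetric, then $\psi(\sigma\mathbf y)\le\psi(\mathbf y)$ for all maps $\sigma$ and all $\mathbf y$. In particular, $\kappa(\psi)=1$. The proof is in the Appendix.

All non-negative potentials of the form (2) therefore have $\kappa=1$, although $\lambda$ is unbounded on this family.

## III. LOCAL MINIMA OF EXPANSION MOVES

A labelling $\mathbf x$ is a *local minimum* if $E(\mathbf x[S\to\alpha])\ge E(\mathbf x)$ for all $S$ and $\alpha$. These are the labellings at which $\alpha$-expansion can stop. The *gap* of a class of energies is the least $\rho\ge1$ such that $E(\mathbf x)\le\rho E^*$ for all local minima of all energies in the class.

As in [1], we compare $\mathbf x$ with a labelling $\mathbf y$ through the $k$ moves which expand the classes of $\mathbf y$. For a single potential, define

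$$\Delta_\alpha=\psi(\mathbf x[Y_\alpha\to\alpha])-\psi(\mathbf x),\qquad F_\psi(\mathbf x,\mathbf y)=\psi(\mathbf x)+\sum_{\alpha\in\mathcal L}\Delta_\alpha .\tag{6}$$

Suppose that every potential satisfies

$$F_\psi(\mathbf x,\mathbf y)\le\rho\,\psi(\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y.\tag{7}$$

Taking $\mathbf y$ optimal and summing over the cliques, we obtain

$$E(\mathbf x)-\rho E^*\le\sum_{\alpha\in\mathcal L}\big(E(\mathbf x)-E(\mathbf x[Y_\alpha\to\alpha])\big)\qquad\text{for all }\mathbf x.\tag{8}$$

The right side is at most zero at a local minimum, so the gap is at most $\rho$.

If $\mathbf y$ is constant on the clique, then $F_\psi(\mathbf x,\mathbf y)=\psi(\mathbf y)$. Hence (7) needs to be checked only for non-constant $\mathbf y$, and it always holds for unary terms.

## IV. GUARANTEES FOR HIGHER ORDER FUNCTIONS

### A. The General Bound

*Theorem 1:* Let all potentials of $E$ be expandable, with relabelling ratio at most $\kappa$. Then every local minimum $\mathbf x$ satisfies

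$$E(\mathbf x)\le\kappa\min\{n,(k-1)^2\}\,E^*.\tag{9}$$

*Proof:* We verify (7). The difficulty is that all the moves in (6) start from $\mathbf x$, so their costs do not telescope. The following lemma transfers the cost of a move from one surrounding labelling to another. Its error term involves only labellings which are constant on $A$ and on $c\setminus A$.

*Lemma 2:* Let $\psi$ be expandable and let $\mathbf u$ label a set $A\subseteq c$. Let $a_0,\dots,a_q$, with $q\ge0$, be a list of distinct labels containing every label of $\mathbf u$. Then, for all labellings $\mathbf v,\mathbf v'$ of $c\setminus A$,

$$\psi(a_0,\mathbf v)-\psi(\mathbf u,\mathbf v)\le\psi(a_q,\mathbf v')-\psi(\mathbf u,\mathbf v')+D,\tag{10}$$

where

$$D=\sum_{j=1}^q\big(\psi(a_{j-1},a_j)-\psi(a_j,a_j)\big).\tag{11}$$

The proof is in the Appendix.

Let $\mathbf y$ use the labels $\beta,\alpha_1,\dots,\alpha_{m-1}$, where $2\le m\le k$. Put $M=\kappa\psi(\mathbf y)$. By (5), $\psi$ is at most $M$ on every labelling that is constant on each class of $\mathbf y$.

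For each $i$, choose a list of distinct labels which begins with $\alpha_i$ and contains all labels used by $\mathbf x$ on $Y_{\alpha_i}$. Let it have $q_i+1$ entries and end with $b_i$. Let $D_i$ be the sum (11) for this list and $A=Y_{\alpha_i}$. Each term $\psi(a_{j-1},a_j)$ of $D_i$ is at most $M$. Define

$$\mathbf z_0=\mathbf x[Y_\beta\to\beta],\qquad \mathbf z_i=\mathbf z_{i-1}[Y_{\alpha_i}\to b_i].$$

The labellings $\mathbf x$ and $\mathbf z_{i-1}$ agree on $Y_{\alpha_i}$. Lemma 2 therefore gives

$$\Delta_{\alpha_i}\le\psi(\mathbf z_i)-\psi(\mathbf z_{i-1})+D_i.$$

Since $\psi(\mathbf x)+\Delta_\beta=\psi(\mathbf z_0)$, summing yields

$$F_\psi(\mathbf x,\mathbf y)\le\psi(\mathbf z_{m-1})+\sum_{i=1}^{m-1}D_i.\tag{12}$$

We now choose the lists in two ways.

1) *Short lists.* After $\alpha_i$, list only the other labels that $\mathbf x$ uses on $Y_{\alpha_i}$. Then $D_i\le q_iM\le|Y_{\alpha_i}|M$. The labelling $\mathbf z_{m-1}$ is constant on each class of $\mathbf y$. Thus (12) is at most $(1+n-|Y_\beta|)M\le nM$.

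2) *Full lists.* List all $k$ labels, ending with $\beta$. Then $\mathbf z_{m-1}=\bar\beta$. Keeping only the last of the subtracted terms in (11) gives $D_i\le(k-1)M-\psi(\bar\beta)$. As $m\ge2$, (12) is at most $(m-1)(k-1)M\le(k-1)^2M$.

This proves (7) with $\rho=\kappa\min\{n,(k-1)^2\}$. $\blacksquare$

### B. Tightness of the Bound

*Theorem 2:* The following energies exist.

- (a) For every $k\ge2$, an energy consisting of unary terms and one label-symmetric expandable potential on $k^2$ variables, with $E^*\le1$ and a local minimum of energy $(k-1)^2$.
- (b) For all $\kappa\ge1$, $p\ge1$ and $m\ge2$ with $p+m\le k$, an energy consisting of unary terms and one expandable potential of ratio at most $\kappa$ on $pm$ variables, with $E^*\le1$ and a local minimum of energy $\kappa(pm-p+1)$.

In both cases each optimal expansion move is an st-mincut problem.

*Proof:* Arrange the variables in an array with $p$ rows and $m$ columns. For a set $B$ of variables, let $\operatorname{col}(B)$ be the number of columns that it meets. Define

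$$f(B)=\min\{\operatorname{col}(B),\,m-1\},\qquad \psi_0(\mathbf z)=\sum_{a\in\mathcal L}f(Z_a)-(m-1).\tag{13}$$

The function $f$ is the rank function of a matroid, namely a circuit of length $m$ with each element repeated $p$ times in parallel. It is therefore submodular and subadditive. Hence $\psi_0$ is expandable, non-negative and label-symmetric. It vanishes on constant labellings.

Give distinct labels to the rows, and distinct labels to the columns. Let $\mathbf x$ assign each variable its row label, and let $\mathbf y$ assign each variable its column label. Then

$$\psi_0(\mathbf x)=(p-1)(m-1),\qquad\psi_0(\mathbf y)=1.\tag{14}$$

Each variable pays a unary cost $H>E(\mathbf x)$ for any label other than these two. An improving expansion from $\mathbf x$ must therefore give a column label to a subset of that column. After such a move, every row label still meets at least $m-1$ columns. Its term in (13) is unchanged.

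(a) Take $p=m=k$, and use the same $k$ labels for the rows and for the columns. Set all other unary costs to zero. Every label is a row label, so none of the moves just described changes the energy. Thus $\mathbf x$ is a local minimum, with $E(\mathbf x)=(k-1)^2$ and $E(\mathbf y)=1$.

(b) Use disjoint sets of row and column labels. Let $\tau$ send all column labels to the first column label and fix the remaining labels. Put

$$\psi(\mathbf z)=\psi_0(\mathbf z)+(\kappa-1)\psi_0(\tau\mathbf z).$$

This potential is expandable because $\tau(\mathbf z[S\to\alpha])=(\tau\mathbf z)[S\to\tau(\alpha)]$. Lemma 1 gives $\psi(\sigma\mathbf z)\le\kappa\psi_0(\mathbf z)\le\kappa\psi(\mathbf z)$, so its ratio is at most $\kappa$.

Charge each variable $\kappa/p$ for its row label and zero for its column label. Expanding a column label on a non-empty subset of its column raises $\psi$ by $\kappa$ and saves at most $\kappa$ in unary costs. Thus $\mathbf x$ is a local minimum. Its energy is $\kappa(p-1)(m-1)+\kappa m=\kappa(pm-p+1)$, while $E(\mathbf y)=1$.

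It remains to represent the moves by graphs. If $b_i$ indicates membership of $B$, then

$$f(B)=\min_{s,s_1,\dots,s_m\in\{0,1\}}\Big((m-1)s+\sum_{j=1}^m\Big[s_j(1-s)+\sum_{i\in\text{column }j}b_i(1-s_j)\Big]\Big).$$

All pairwise terms here are submodular, and they remain so when every variable is complemented. This gives graphs for both $f(Z_\alpha\cup S)$ and $f(Z_a\setminus S)$. $\blacksquare$

The labelling in (a) minimizes the unary terms, so it is a natural starting point. No $\alpha\beta$-swap improves it either, since a swap which avoids the cost $H$ changes at most one variable in each row.

*Corollary 1:* The gap of the class in Theorem 1 equals $\kappa n$ when $2\le n<k$. It equals $(k-1)^2$ when $\kappa=1$ and $n\ge k^2$. For all $n\ge2$, $k\ge3$ and $\kappa\ge1$, it is at least one eighth of the factor in (9).

*Proof:* The first claim follows from (b) with $p=1$ and $m=n$, and the second from (a). For the third, use (b) with $m=\min\{n,\lceil k/2\rceil\}$ and $p=\min\{\lfloor n/m\rfloor,\lfloor k/2\rfloor\}$. If $p=\lfloor n/m\rfloor$, then $pm\ge n/2$. Otherwise $m<n$, and $pm=\lfloor k/2\rfloor\lceil k/2\rceil\ge(k-1)^2/4$. In both cases $pm-p+1\ge pm/2$. $\blacksquare$

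For $\kappa=1$ we may also apply (a) with $\min\{k,\lfloor\sqrt n\rfloor\}$ of the labels, excluding the rest by unary costs. The gap is therefore $(1-o(1))\min\{n,(k-1)^2\}$ as $\min\{n,k\}\to\infty$.

### C. Fully Symmetric Potentials

The potential (13) depends on where the labels occur in the clique. Many common potentials depend only on the sizes of the label classes. Examples are the $\mathcal P^n$ Potts and robust $\mathcal P^n$ models with label-independent parameters and equal weights, and the entropy of the label histogram. For all such potentials the gap is at most linear in $k$.

*Theorem 3:* The gap of the class of energies consisting of unary terms and fully symmetric expandable potentials is exactly $\min\{n,k-1\}$.

*Proof:* For $p=1$, the potential (13) is the $\mathcal P^m$ Potts model with values zero and one. Theorem 2(b) with $\kappa=1$ and $m=\min\{n,k-1\}$ gives the lower bound, which is trivial if $m=1$. By Theorem 1, it remains to prove (7) with $\rho=k-1$.

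Let $\delta(S)$ be the value of $\psi$ when $S$ has one label and its complement has another. By label symmetry, the choice of the two labels does not matter. The function $\delta$ is a move energy, so it is submodular. We need two further properties.

*Lemma 3:* Let $\psi$ be expandable and fully symmetric.

- (a) For all $\mathbf z$, $S$ and $\alpha$, we have $\psi(\mathbf z[S\to\alpha])-\psi(\mathbf z)\le\delta(Z_\alpha\cup S)-\delta(Z_\alpha)$.
- (b) If $Y_\beta$ is a largest class of $\mathbf y$ and $W\cap Y_\beta=\emptyset$, then $\delta(W)\le\psi(\mathbf y)$.

The proof is in the Appendix.

Let $Y_\beta$ be a largest class of $\mathbf y$. The labelling $\mathbf x[Y_\beta\to\beta]$ is obtained from $\bar\beta$ by expanding each $\alpha\ne\beta$ in turn on $X_\alpha\setminus Y_\beta$. Apply Lemma 3(a) to these steps, and also to each $\Delta_\alpha$ with $\alpha\ne\beta$. This gives

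$$F_\psi(\mathbf x,\mathbf y)\le\delta(\emptyset)+\sum_{\alpha\ne\beta}\big(\delta(X_\alpha\setminus Y_\beta)-\delta(\emptyset)+\delta(X_\alpha\cup Y_\alpha)-\delta(X_\alpha)\big).$$

Put $W_\alpha=(X_\alpha\setminus Y_\beta)\cup Y_\alpha$. Its intersection with $X_\alpha$ is $X_\alpha\setminus Y_\beta$, and its union with $X_\alpha$ is $X_\alpha\cup Y_\alpha$. Submodularity, Lemma 3(b) and $\delta(\emptyset)\ge0$ now give

$$F_\psi(\mathbf x,\mathbf y)\le\delta(\emptyset)+\sum_{\alpha\ne\beta}\big(\delta(W_\alpha)-\delta(\emptyset)\big)\le(k-1)\psi(\mathbf y).\qquad\blacksquare$$

### D. Necessity of the Relabelling Ratio

Theorem 2 shows that some potentials with a large ratio have a large gap. Among potentials which vanish on constant labellings, all of them do, once pairwise Potts terms are allowed.

*Theorem 4:* Let $k\ge3$, and let $\psi$ be expandable and zero on constant labellings. Let $\rho$ be the gap of the energies composed of copies of $\psi$, unary terms and pairwise Potts terms. Then

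$$\big(\kappa(\psi)/2\big)^{1/3}\le\rho\le\kappa(\psi)(k-1)^2.$$

*Proof:* The upper bound is Theorem 1. For the lower bound, assume that $\rho$ is finite. Write $\psi_S(a,b)$ for the value of $\psi$ with label $a$ on $S$ and label $b$ elsewhere. We first show that, for every $\mathbf y$ and every label $e$,

$$\sum_{\alpha}\psi_{Y_\alpha}(\alpha,e)\le\rho\,\psi(\mathbf y).\tag{15}$$

Let $H$ exceed the left side, and add the following terms to $\psi$. Variable $i$ pays $H$ for any label outside $\{e,y_i\}$. Any two variables in the same class of $\mathbf y$ are joined by a Potts term of weight $H$. One variable in each non-empty class $Y_\alpha$ with $\alpha\neq e$ pays $\psi_{Y_\alpha}(\alpha,e)$ for label $e$.

The energy of $\bar e$ is then the left side of (15), and the energy of $\mathbf y$ is $\psi(\mathbf y)$. An $\alpha$-expansion which changes $\bar e$ and avoids the cost $H$ must relabel exactly $Y_\alpha$. This leaves the energy unchanged. Hence $\bar e$ is a local minimum, and (15) follows.

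Applying (15) to a labelling with two classes shows that, for $\emptyset\ne S\ne c$, $a\ne b$ and any $e$,

$$\psi_S(a,e)\le\rho\,\psi_S(a,b),\qquad\psi_S(e,b)\le\rho\,\psi_S(a,b).\tag{16}$$

Now fix a non-constant $\mathbf y$, a map $\sigma$ and a label $e$. The function $T\mapsto\psi((\sigma\mathbf y)[c\setminus T\to e])$ is submodular and vanishes at $\emptyset$. Therefore

$$\psi(\sigma\mathbf y)\le\sum_{\alpha:\,Y_\alpha\neq\emptyset}\psi_{Y_\alpha}(\sigma(\alpha),e).$$

By (16) and (15), the terms with $\alpha\ne e$ sum to at most $\rho^2\psi(\mathbf y)$. If the term $\alpha=e$ is present, put $a=\sigma(e)$. The term is zero if $a=e$. Otherwise choose $b\notin\{a,e\}$. Then

$$\psi_{Y_e}(a,e)\le\rho\,\psi_{Y_e}(a,b)\le\rho^2\psi_{Y_e}(e,b)\le\rho^3\psi(\mathbf y).$$

Thus $\kappa(\psi)\le\rho^2+\rho^3\le2\rho^3$. $\blacksquare$

For fixed $k\ge3$, a family of such potentials, of arbitrary clique sizes, therefore has a bounded gap in this sense if and only if its relabelling ratios are bounded.

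## V. AN OPTIMAL FACTOR FROM A SINGLE MINIMIZATION

We now use expandability in a different way. We take $k-1$ move energies, each starting from a constant labelling, and minimize their sum jointly. Labellings are encoded by nested sets, as in the construction of Ishikawa [8].

*Theorem 5:* Let all potentials of $E$ be expandable, with relabelling ratio at most $\kappa$. A labelling of energy at most $\kappa(k-1)E^*$ can be found in polynomial time, using only evaluations of the potentials, by one submodular minimization over $(k-1)|\mathcal V|$ binary variables. If the expansion move energies are given by graphs, one st-mincut suffices.

*Proof:* For a potential $\psi$ and $1\le j<k$, define

$$g_j(S)=\psi\big(\overline{j+1}\,[S\to j]\big)-\psi\big(\overline{j+1}\big).$$

Each $g_j$ is submodular. Put $S_j(\mathbf x)=\{i:x_i\le j\}$ and

$$\Psi(\mathbf x)=\psi(\bar k)+\sum_{j=1}^{k-1}g_j(S_j(\mathbf x)).$$

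We claim that

$$\psi(\mathbf x)\le\Psi(\mathbf x)\le\kappa(k-1)\psi(\mathbf x).\tag{17}$$

For the first inequality, let $\mathbf x^j$ have entries $\max\{x_i,j\}$. Then $\mathbf x^1=\mathbf x$ and $\mathbf x^k=\bar k$. The labellings $\mathbf x^j$ and $\mathbf x^{j+1}$ agree outside $S_j(\mathbf x)$. On that set they equal $j$ and $j+1$ respectively. By (4),

$$\psi(\mathbf x^j)-\psi(\mathbf x^{j+1})\le g_j(S_j(\mathbf x)).$$

Summing over $j$ proves the first inequality.

For the second, suppose that $\mathbf x=\bar a$. The terms with $j<a$ vanish and the others telescope, so $\Psi(\bar a)=\psi(\bar a)$. Now suppose that $\mathbf x$ is not constant. Each labelling $\overline{j+1}\,[S_j(\mathbf x)\to j]$ has the form $\sigma\mathbf x$, so its value is at most $\kappa\psi(\mathbf x)$. The term $\psi(\bar k)$ cancels against the term subtracted in $g_{k-1}$, and the other subtracted terms are non-negative. This proves (17).

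By (17), any minimizer of $\sum_c\Psi_c$ has energy at most $\kappa(k-1)E^*$. Labellings correspond one-to-one to chains $S_1\subseteq\dots\subseteq S_{k-1}$. As subsets of $\mathcal V\times\{1,\dots,k-1\}$, these chains are closed under union and intersection, and $\sum_c\Psi_c$ is submodular on them. A submodular function on such an explicitly described ring family can be minimized in polynomial time from an evaluation oracle [14].

If the move energies are given by graphs, use one layer for each $j$. Edges of infinite capacity between consecutive layers enforce the inclusions. $\blacksquare$

In particular, for the problem of [2], [4] with additive assignment costs, Theorem 5 replaces $O(k\log N)$ by $k-1$. Expansion moves can then be used to improve the resulting labelling.

*Corollary 2:* For every $0<\epsilon<1$, a labelling of energy at most $\kappa\min\{n+\epsilon,k-1\}E^*$ can be found in polynomial time.

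*Proof:* Start from the labelling of Theorem 5. In each round, compute the optimal expansion for every label and apply the best one. The energy never increases. By (8) with $\rho=\kappa n$, a positive value of $E(\mathbf x)-\kappa nE^*$ is multiplied by at most $1-1/k$ in each round. Its initial value is at most $\kappa kE^*$, so $\lceil k\ln(k/\epsilon)\rceil$ rounds suffice. $\blacksquare$

**Optimality:** Mirzakhani and Vondrák [11] consider a $k$-uniform hypergraph whose vertices have lists of permitted labels from $\{1,\dots,k\}$. They prove that, assuming the Unique Games Conjecture, it is NP-hard to approximate the minimum number of non-monochromatic hyperedges within $k-1-\epsilon$. (A proof of the conjecture has been announced in [12].)

This objective is a sum of $\mathcal P^k$ Potts potentials, and the lists can be imposed by large unary costs. Hence Theorem 5 is optimal for $\kappa=1$ and $n\ge k$. For $n<k$, using only $n$ of the labels rules out factors below $n-1$. Thus, for $n\ge k$, the entire class of expandable potentials with $\kappa=1$ has the same approximation threshold as the $\mathcal P^n$ Potts model.

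## VI. POTENTIALS WITH SUBMODULAR SWAP MOVES

Kohli *et al.* [9] also consider potentials whose $\alpha\beta$-swap moves are submodular. This condition cannot replace expandability in our results. We show this with the well-known no-rainbow constraint. Take three labels, and let $\psi(x_1,x_2,x_3)$ be one if its arguments are all different and zero otherwise.

*Statement 1:* This potential is fully symmetric, has $\kappa=1$, and has submodular swap moves. Nevertheless, it is NP-hard to decide whether an energy composed of copies of it and unary terms has $E^*=0$.

*Proof:* The first two properties are immediate. In a swap move with three free variables the potential is zero. With two it is a pairwise Potts term, and with fewer it is unary or constant. All of these are submodular.

We reduce from 2-colouring of 3-uniform hypergraphs, which is NP-complete [13]. Identify the labels with the integers modulo 3. In a labelling of energy zero, unary terms can restrict each variable to any chosen set of labels. For each vertex $u$, create variables $u_0,\dots,u_4$ with $u_j=j+b_j$ and $b_j\in\{0,1\}$.

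For $0\le j\le3$, place two copies of $\psi$ on $u_j$, $u_{j+1}$ and a third variable. The third variable is fixed to $j+2$ in one copy and to $j$ in the other. Both copies vanish exactly when $b_j\ne b_{j+1}$. Thus $b_0=b_2=b_4$, and this bit is the colour of $u$.

For each hyperedge $\{u,v,w\}$, add $\psi(u_0,v_4,w_2)$. Its arguments are $b$, $1+b'$ and $2+b''$, where $b,b',b''$ are the three colours. They are all different exactly when $b=b'=b''$. Hence $E^*=0$ if and only if the hypergraph is 2-colourable. $\blacksquare$

Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm achieves any finite factor for these energies.

## VII. CONCLUSIONS

The condition that makes expansion moves computable also bounds the quality of their local minima, in terms of the relabelling ratio. For label-symmetric potentials on large cliques the exact factor is $(k-1)^2$. It falls to $k-1$ if the variables are also treated alike. A single submodular minimization achieves $k-1$ without that second assumption.

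Two questions remain. We have determined the label-symmetric gap for $k\le n<k^2$ only asymptotically. We also do not know whether the product $\kappa(k-1)$ in Theorem 5 has the optimal order when both $\kappa$ and $k$ are large.

## APPENDIX I: PROOFS OF THE LEMMAS

**Proof of Lemma 1:** Up to a permutation of the labels, $\sigma\mathbf y$ is obtained from $\mathbf y$ by repeatedly merging two classes. It suffices to treat one merge, say of $Y_a$ and $Y_b$.

Let $h(s,t)$ be the value of $\psi$ when $Y_a$ has label $s$, $Y_b$ has label $t$, and the other variables are unchanged. Start with label $a$ on both classes and expand $b$. Submodularity gives

$$h(a,a)+h(b,b)\le h(a,b)+h(b,a).$$

The other variables use neither $a$ nor $b$. Label symmetry therefore gives $h(a,a)=h(b,b)$ and $h(a,b)=h(b,a)$. Hence $h(a,a)\le h(a,b)$. $\blacksquare$

**Proof of Lemma 2:** Let $\mathbf u_j$ be obtained from $\mathbf u$ by replacing each of the labels $a_j,\dots,a_q$ by $a_j$. Then $\mathbf u_0$ is constant with label $a_0$, and $\mathbf u_q=\mathbf u$. Moreover, $\mathbf u_j$ is an $a_j$-expansion of $\mathbf u_{j-1}$. By (3),

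$$\psi(\mathbf u_{j-1},\mathbf v)-\psi(\mathbf u_j,\mathbf v)\le\psi(\mathbf u_{j-1},a_j)-\psi(\mathbf u_j,a_j).$$

By (4) with $\alpha=a_{j-1}$,

$$\psi(\mathbf u_{j-1},a_j)\le\psi(\mathbf u_{j-1},a_{j-1})+\psi(a_{j-1},a_j)-\psi(a_{j-1},a_{j-1}).$$

Substitute the second inequality into the first and sum over $j=1,\dots,q$. The terms containing $\mathbf u_1,\dots,\mathbf u_{q-1}$ cancel on each side, leaving

$$\begin{aligned}
\psi(a_0,\mathbf v)-\psi(\mathbf u,\mathbf v)&\le\psi(a_0,a_0)-\psi(\mathbf u,a_q)+\sum_{j=1}^q\big(\psi(a_{j-1},a_j)-\psi(a_{j-1},a_{j-1})\big)\\
&=\psi(a_q,a_q)-\psi(\mathbf u,a_q)+D.
\end{aligned}$$

Finally, (4) with $\alpha=a_q$ gives

$$\psi(a_q,a_q)-\psi(\mathbf u,a_q)\le\psi(a_q,\mathbf v')-\psi(\mathbf u,\mathbf v').$$

This proves (10). $\blacksquare$

**Proof of Lemma 3:** (a) Both sides telescope when the variables of $S$ are relabelled one at a time. We may therefore assume that $S=\{i\}$ and $z_i=a\ne\alpha$. Put $\mathbf z'=\mathbf z[\{i\}\to\alpha]$ and $T=c\setminus(Z_\alpha\cup\{i\})$. Apply submodularity of the $a$-expansion from $\mathbf z'$ to the disjoint sets $\{i\}$ and $T$. This gives

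$$\psi(\mathbf z)+\delta(Z_\alpha\cup\{i\})\ge\delta(Z_\alpha)+\psi(\mathbf z'),$$

as required.

(b) We first show that moving a variable from a class with label $b$ to a class with label $\beta$ that is at least as large does not increase $\psi$. Let the two classes contain $r$ variables in total, and fix all other variables. Let $h(s)$ be the value of $\psi$ when $s$ of these $r$ variables have label $\beta$ and the rest have label $b$.

This is well defined by symmetry in the variables. Submodularity of the $\beta$-expansion makes $h$ concave, and label symmetry gives $h(s)=h(r-s)$. Hence $h(s+1)\le h(s)$ for $r/2\le s<r$, which is the claim.

Starting from $\mathbf y$, move the variables outside $W\cup Y_\beta$ to label $\beta$ one at a time. The class of $\beta$ remains a largest class, so $\psi$ does not increase. At the end this class is exactly $c\setminus W$. Merging all other classes gives a labelling of value $\delta(W)$, and by Lemma 1 this does not increase $\psi$ either. $\blacksquare$
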